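\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\coarse}{\textsc{Coarse Elicitation Over}}
\newcommand{\fine}{\textsc{Fine Elicitation Over}}
\newcommand{\eo}[1]{\textsc{Elicitation Over}$(#1)$}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\twoone}{\mathbf{2{+}1}}
\newcommand{\twotwo}{\mathbf{2{+}2}}
\newcommand{\threeone}{\mathbf{3{+}1}}
\newcommand{\veeone}{\mathbf{V{+}1}}

\begin{document}

\title{Terminating Preference Elicitation for the Cup Rule:\\
A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walsh proved that, for the cup rule with weighted votes, deciding whether
elicitation can stop is polynomial when agents reveal whole votes and
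coNP-complete when they reveal individual preferences. We locate the
boundary between these two cases, both with and without weights. We take
the agenda as part of the input and the total weight to be odd, and
consider every class of partial ballots that is closed under renaming
candidates, deleting a candidate, and adding a new top candidate. There
are three cases. If all ballots are weak orders, the problem is
polynomial even with weights. If the class contains one of three orders
on four candidates, or one of two infinite families, it is coNP-complete
even without weights. For every other class it is coNP-complete with
weights and polynomial without. In particular, with unweighted votes, the
problem is polynomial when each ballot leaves at most two pairs
undetermined and coNP-complete when three are allowed. On balanced
agendas four pairs give coNP-completeness, while three give a problem
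that is solvable in quasi-polynomial time but, under the Exponential Time
Hypothesis, not in polynomial time.
\end{abstract}

\section{Introduction}

A group of agents can often reach a decision long before each of them has
ranked every option. To benefit from this, whoever asks the questions
must be able to tell that the answers received so far settle the
election. Walsh \cite{walsh} showed that the cost of this test depends on
the questions. His main theorem concerns the cup rule with weighted
votes. If each agent has revealed everything or nothing, the test takes
polynomial time. If agents have revealed arbitrary partial orders, it is
coNP-complete with four or more candidates. Later work established
hardness for unweighted votes and an unbounded number of candidates, even
when each ballot leaves only a constant number of pairs undetermined
\cite{xc,bcnw}. For instance, eight pairs are enough on linear agendas
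\cite{bcnw,yang}.

Many ways of asking questions lie between these extremes. We might ask
agents for their next best candidate, or to sort the candidates into
grades. We might know their rankings except for the place of one late
entrant. We might collect whole votes from some agents and put a single
comparison to others. Each strategy produces its own class of partial
ballots. For which classes can we tell efficiently that elicitation is
over?

We answer this question for the cup rule and every class that is closed
under renaming candidates, deleting a candidate and adding a new top
candidate. The agenda is part of the input, and the total weight is odd.
With weighted votes, the problem is polynomial for classes of weak orders
and coNP-complete for all other classes. This extends both halves of
Walsh's theorem. Most of our work goes into unweighted votes, where the
boundary lies elsewhere. We identify five obstructions, prove that each
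of them alone gives coNP-completeness, and give a polynomial algorithm
for every class that avoids all five.

We then consider unweighted ballots that are nearly complete. Hardness
begins at exactly three undetermined pairs per ballot (unless
$\mathrm{P}=\mathrm{NP}$). Four pairs suffice on linear agendas and on
balanced agendas. On balanced agendas, with $n$ agents and $m$
candidates, three pairs can be handled in time $(nm)^{O(\log m)}$, and
the order of this exponent is optimal under the Exponential Time
Hypothesis.

\section{Background}

An election has $n$ agents and $m\ge 2$ candidates. Agents have positive
integer weights, written in binary, and votes are \emph{unweighted} if
all weights are 1. As in \cite{walsh}, the total weight $W$ is odd, so
majority contests have no ties.

An \emph{agenda} is a rooted binary tree in which each candidate labels
exactly one leaf. Under the \emph{cup rule}, each internal node is a
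majority contest between the winners at its two children, and the winner
at the root is elected. The \emph{depth} of an agenda is the largest
number of edges from the root to a leaf. An agenda is \emph{balanced} if
the depths of its leaves differ by at most one, and \emph{linear} if each
internal node has a leaf as a child. The agenda is part of the input
unless we say otherwise.

A \emph{ballot} is a strict partial order $>$ on the candidates. If
distinct $x$ and $y$ are incomparable, we write $x\parallel y$ and call
the pair \emph{undetermined}. A \emph{completion} extends each ballot to
a total order. A \emph{possible winner} is a candidate elected in some
completion \cite{kl}. A ballot \emph{contains} an order $Q$ if its
restriction to some set of candidates is isomorphic to $Q$, and
\emph{avoids} $Q$ otherwise. We need the following orders, in which all
pairs not stated to be comparable are undetermined.

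\begin{description}
\item[$\twoone$:] candidates $a,b,c$ with $a>c$.
\item[$\twotwo$:] candidates $a,a',c,c'$ with $a>c$ and $a'>c'$.
\item[$\threeone$:] candidates $a,a',b,c$ with the chain $a>a'>c$.
\item[$\veeone$:] candidates $a,a',b,c$ with $a>c$ and $a'>c$.
\item[Single comparison $S_k$:] $k\ge3$ candidates with exactly one
comparable pair.
\item[Zigzag $Z_k$:] a sequence $z_1,\dots,z_k$ of $k\ge3$ candidates
with $z_i>z_j$ whenever $j\ge i+2$.
\end{description}

Each of these contains $\twoone$. The ballots that avoid $\twoone$ are
the \emph{weak orders}: they divide the candidates into ranked tiers and
make no comparison within a tier. Whole votes, empty ballots and
top-truncated ballots are all weak orders.

\section{Elicitation}

We describe an elicitation strategy by the ballots it can leave us with.
A \emph{ballot language} is a non-empty class $\cL$ of finite partial
orders that is closed under renaming candidates, deleting a candidate,
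and adding a new candidate above all the others. Every language includes
all total orders. Examples are the top-truncated ballots, the weak
orders, the semiorders, and the class $\cU_t$ of ballots with at most $t$
undetermined pairs.

\begin{definition}[\textbf{ELICITATION OVER}$(\cL)$] ~

\textbf{Input:} an agenda, and a weight and a ballot from $\cL$ for each
agent.

\textbf{Output:} true iff the cup rule has exactly one possible winner.
\end{definition}

Membership of the ballots in $\cL$ is a promise and need not be checked.
The problem is in coNP, since we can guess two completions and compare
their winners. Walsh's \fine\ is the case where $\cL$ has all partial
orders. His \coarse, in which every ballot is total or empty, is a
special case of the problem for weak orders.

\begin{definition}
A ballot language is \emph{tame} if it includes none of $\twotwo$,
$\threeone$ and $\veeone$ and, for some $k\ge3$, it includes neither
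$S_k$ nor $Z_k$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cL$ be a ballot language.
\begin{enumerate}
\item If $\twoone\notin\cL$, then \eo{\cL} is polynomial on weighted
votes with any number of candidates.
\item If $\twoone\in\cL$ and $\cL$ is tame, then it is coNP-complete on
weighted votes with 4 or more candidates, but polynomial on unweighted
votes with any number of candidates.
\item If $\cL$ is not tame, then it is coNP-complete on unweighted votes
when the number of candidates is unbounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Theorem~\ref{thm:weak}. Part 2 follows from
Theorems~\ref{thm:tame} and~\ref{thm:depth}. For part 3, a language that
is not tame includes $\twotwo$, $\threeone$ or $\veeone$, or infinitely
many $S_k$, or infinitely many $Z_k$. By deleting candidates, in the last
two cases it includes the whole family.
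Theorems~\ref{thm:22}--\ref{thm:zigzag} cover these cases.
\end{proof}

The next three sections prove the results just quoted.

\section{Brackets}

A \emph{bracket} specifies the result of every match in the agenda,
without regard to the votes. We identify it with the digraph that has an
arc $x\to y$ whenever $x$ eliminates $y$. This is a tree directed away
from the \emph{champion}. If it has an arc $u\to v$, then $v$ and its
descendants are the candidates on $v$'s side of the agenda node where $u$
and $v$ meet. We denote this set by $D(u,v)$. It does not depend on the
rest of the bracket. Successive arcs of a directed path come from ever
lower matches, so the length of such a path is at most the depth of the
agenda.

An arc $x\to y$ is \emph{open} in a ballot if $x\parallel y$. A
completion of the ballot \emph{keeps} an open arc if it puts $x$ above
$y$, and \emph{drops} it otherwise. Only open arcs can be dropped. Define
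the \emph{slack}
\[
s(x,y)=(\text{weight of the ballots in which $x>y$ or $x\parallel y$})
-\frac{W+1}{2}.
\]
Then $x$ beats $y$ in a completion iff the weight that drops $x\to y$ is
at most $s(x,y)$. A bracket is \emph{realisable} if a single completion
meets this condition for all its arcs. The possible winners are the
champions of realisable brackets. If $U(x,y)$ is the weight of the
ballots with $x\parallel y$, then
\begin{equation}\label{eq:slack}
s(x,y)+s(y,x)=U(x,y)-1.
\end{equation}

\subsection{Conflicts}

Transitivity may prevent an agent from keeping all open arcs. Given a
ballot and a bracket, a \emph{conflict} is a path
$x_0\to x_1\to\dots\to x_\ell$ in the bracket, with $\ell\ge2$, such that
$x_\ell>x_0$ is the only comparison the ballot makes among these
candidates. We call $x_1,\dots,x_{\ell-1}$ its \emph{interior} vertices.

Ballots avoiding $\twotwo$ are the interval orders \cite{fishburn}. They
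satisfy
\begin{equation}\label{eq:interval}
p>q \text{ and } p'>q' \quad\Longrightarrow\quad p>q' \text{ or } p'>q.
\end{equation}
Indeed, if the conclusion fails, transitivity forces the four candidates
to be distinct and to form $\twotwo$.

\begin{lemma}\label{lem:conflict}
Let a ballot avoid $\twotwo$, and let $A$ be a set of arcs of a bracket
that are open in this ballot. Some completion keeps all of $A$ iff no
conflict has all its arcs in $A$.
\end{lemma}
\begin{proof}
Add to $A$ an arc from $x$ to $y$ for each comparison $x>y$. The required
completion exists iff this digraph is acyclic. A conflict within $A$
gives a cycle.

Conversely, take a shortest directed cycle. If it used two comparisons
$p>q$ and $p'>q'$, then (\ref{eq:interval}) would give an arc from one of
its vertices to another that is not the next one, and hence a shorter
cycle. It uses at least one comparison because the bracket is acyclic. So
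it consists of a path $x_0\to\dots\to x_\ell$ in $A$ and the comparison
$x_\ell>x_0$. As the arcs of $A$ are open, $\ell\ge2$ and consecutive
vertices of the path are incomparable. Any further comparison among these
vertices would be a chord and would again give a shorter cycle. The path
is therefore a conflict.
\end{proof}

\subsection{Schemes}

Our reductions share one construction. A \emph{scheme} consists of an
agenda $T$, a set of \emph{target} candidates, a list of weighted
\emph{gadget} ballots, and a \emph{capacity}
$\kappa(x,y)\in\{-1,0,1,\dots\}\cup\{\infty\}$ for each possible arc
$x\to y$. For each pair, at least one of $\kappa(x,y)$ and $\kappa(y,x)$
must be infinite. A bracket is \emph{feasible} if the gadgets can be
completed so that the weight dropping each of its arcs is at most the
capacity of that arc. An arc of capacity $-1$ is thus \emph{forbidden}.
The scheme is \emph{solvable} if some feasible bracket has a target as
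champion.

Let $T^+$ be the agenda in which the winner of $T$ plays a new candidate
$d$. An agenda \emph{extends} $T^+$ if we can obtain $T^+$ from it by
deleting some candidates and omitting the matches that become
unnecessary. Each agenda extends itself, and each agenda of depth $h$ is
extended by a complete binary tree with $2^h$ leaves.

\begin{lemma}\label{lem:scheme}
Let $\cL$ be a ballot language with $\twoone\in\cL$. Given a scheme with
gadgets in $\cL$ and an agenda $T^*$ extending $T^+$, we can construct in
polynomial time an instance of \eo{\cL} on $T^*$ whose answer is false
iff the scheme is solvable. If the gadgets are unweighted, so is the
instance.
\end{lemma}
\begin{proof}
Call the candidates of $T^*$ outside $T^+$ \emph{dummies}. Put $d$ and
the dummies on top of every gadget. Forbid $x\to d$ for each non-target
$x$ of $T$, and forbid every arc from a dummy to a candidate of $T^+$.
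All other new arcs have infinite capacity.

Some feasible bracket of $T^*$ has champion $d$: let $d$ win all its
matches, and decide every other match in a direction of infinite
capacity. In any feasible bracket of $T^*$, the matches without dummies
form a bracket of $T^+$ with the same champion. If that champion is not
$d$, it has won $T$ and beaten $d$, so it is a target and the scheme is
solvable. Conversely, a solution of the scheme extends to $T^*$, with the
same champion, using arcs of infinite capacity. It therefore suffices to
build an election whose realisable brackets are the feasible ones.

Let $g$ be the total weight of the gadgets. For each pair of candidates,
add a \emph{switch} ballot of weight $2g+1$ that has this pair
undetermined at the bottom and everyone else totally ordered above it.
Switches belong to $\cL$. If necessary, add one total order of weight 1
to make the total weight odd.

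We now adjust the slacks by McGarvey's method \cite{mcgarvey}. Let $R$
list the candidates other than $x$ and $y$. The two votes $x>y>R$ and
$\mathrm{reverse}(R)>x>y$, each of weight $w$, raise $s(x,y)$ by $w$,
lower $s(y,x)$ by $w$, and change no other slack. Name each pair $x,y$ so
that $\kappa(y,x)=\infty$, and add such votes, in one direction or the
other, to make $s(x,y)=\min\{\kappa(x,y),g\}$. By (\ref{eq:slack}),
$s(y,x)\ge g$.

For any bracket, the switches can be completed without dropping any of
its arcs, and the gadgets drop weight at most $g$ on each arc. Hence a
bracket is realisable iff it is feasible. All added weights are bounded
by a polynomial in $g$ and the number of candidates. If the gadgets are
unweighted, we can therefore replace each added ballot by copies of
weight 1.
\end{proof}

When describing a scheme, we list only the finite capacities. We describe
a gadget on the candidates that it \emph{mentions}. All other candidates
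are totally ordered above these, which preserves membership in $\cL$ and
adds no undetermined pair.

\section{Unweighted votes}

\subsection{Tame languages}

Throughout this subsection, ballots avoid $\twotwo$, $\threeone$ and
$\veeone$. Avoiding the last two orders means that
\begin{equation}\label{eq:unique}
\text{if $b\parallel c$, then at most one candidate $a$ has $a>c$ and
$a\parallel b$.}
\end{equation}
We first show that the conflicts of such a ballot can overlap in only one
way.

\begin{lemma}\label{lem:interior}
For a given ballot and bracket, no candidate is interior to two distinct
conflicts.
\end{lemma}
\begin{proof}
Let $b$ be interior to a conflict from $c$ to $a$ and to a conflict from
$c'$ to $a'$. Then $a>c$, $a'>c'$, and $b$ is incomparable with each of
$a,a',c,c'$. By (\ref{eq:interval}), one of $c$ and $c'$ is below both
$a$ and $a'$. By (\ref{eq:unique}), $a=a'$. The two paths end at the same
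vertex of a rooted tree, so one contains the other. If $c\ne c'$, the
ballot would make two comparisons on the longer path. So the conflicts
coincide.
\end{proof}

Each arc of a conflict has an interior end. By Lemma~\ref{lem:interior},
an arc $u\to v$ therefore lies in at most two conflicts of a ballot. If
it lies in two, then $u$ is interior only to one of them, $C$, and $v$ is
interior only to the other, $C'$. So it is the last arc of $C$ and the
first arc of $C'$. We call $C'$ the \emph{successor} of $C$. Each
conflict has at most one successor and at most one predecessor.

A \emph{strand} is a maximal sequence of conflicts, each the successor of
the one before. Its arcs form a directed path, and different strands of
one ballot have no arc in common.

\begin{lemma}\label{lem:short}
If the ballot also avoids $S_k$ and $Z_k$, each strand has fewer than
$k^2$ arcs.
\end{lemma}
\begin{proof}
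A conflict has fewer than $k$ vertices, as otherwise the ballot contains
$S_k$. It remains to show that a strand $C_1,\dots,C_p$ has $p<k$. Let
$C_i$ run from $c_i$ to $a_i$. For $i<p$, its last arc is
$c_{i+1}\to a_i$. So $c_{i+1}$ is interior to $C_i$, and is incomparable
with $c_i$ and $a_i$.

Let $i+2\le p$. We claim that $c_{i+2}>c_i$. This is immediate if
$c_{i+2}=a_i$, so suppose not. Applying (\ref{eq:interval}) to $a_i>c_i$
and $a_{i+1}>c_{i+1}$ gives $a_{i+1}>c_i$. Thus $a_i$ and $a_{i+1}$ are
distinct candidates above $c_i$. Both lie on $C_{i+1}$, so both are
incomparable with its interior vertex $c_{i+2}$. Now (\ref{eq:unique})
excludes $c_{i+2}\parallel c_i$, and $c_i>c_{i+2}$ would imply
$a_i>c_{i+2}$. This proves the claim.

If $i+3\le p$, applying (\ref{eq:interval}) to $c_{i+2}>c_i$ and
$c_{i+3}>c_{i+1}$ gives $c_{i+3}>c_i$. By transitivity, $c_j>c_i$
whenever $j\ge i+2$. Consecutive $c_i$ are incomparable. So if $p\ge k$,
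the sequence $c_k,\dots,c_1$ would form $Z_k$.
\end{proof}

A \emph{cut} of a strand is a set of its arcs that meets each of its
conflicts. For unweighted votes, Lemma~\ref{lem:conflict} gives the
following test.
\begin{quote}
$(*)$ A bracket is realisable iff we can choose a cut for each strand of
each ballot so that each arc $x\to y$ of the bracket lies in at most
$s(x,y)$ chosen cuts.
\end{quote}
In one direction, the dropped arcs of each strand form a cut. In the
other, each agent can keep all open arcs outside its chosen cuts. We now
search for the bracket and the cuts together.

\begin{lemma}\label{lem:dp}
Consider unweighted ballots that avoid $\twotwo$, $\threeone$ and
$\veeone$. Given $r\ge1$ such that every strand, in every bracket, has at
most $r$ arcs, the possible winners can be computed in time
$(nm)^{O(r)}$.
\end{lemma}
\begin{proof}
The \emph{history} of a candidate $x$ in a bracket is the path formed by
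the last $2r$ arcs from the champion to $x$, or the whole path if it is
shorter. We first assign each strand to one candidate whose history is
enough to recognise it. This needs care, because whether a conflict has a
successor depends on matches further down the agenda.

\emph{Owners.} Fix a ballot and an open arc $u\to v$. An \emph{exit} of
this arc is a candidate $a\in D(u,v)$ with $a>u$ and $a\parallel v$. By
(\ref{eq:unique}) there is at most one, and it does not depend on the
rest of the bracket. If a conflict ends with $u\to v$, its successor can
only be the path from $u$ to the exit.

Consider a strand with last arc $u\to v$. If this arc has no exit, the
\emph{owner} of the strand is $v$. Otherwise, walk in the bracket from
$v$ towards the exit, and stop at the exit or after $r$ steps, whichever
comes first. The vertex reached is the owner. Every strand has one owner
and lies within the history of that owner.

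Suppose that we know the history of $x$. Let $C$ be a conflict within it,
with last arc $u\to v$. Then $C$ is the last conflict of a strand owned
by $x$ iff one of the following holds:
\begin{enumerate}
\item[(a)] the arc has no exit and $x=v$;
\item[(b)] $x$ is the exit, it is at most $r$ steps from $v$, and the
path from $u$ to $x$ is not a conflict;
\item[(c)] $x$ is exactly $r$ steps from $v$, and the exit is a proper
descendant of $x$.
\end{enumerate}
In case (c), the path from $u$ to the exit has more than $r$ arcs, so it
cannot be a conflict. The descendants of $x$ are determined by the arc
entering $x$. So all three conditions can be checked from the history.
We recover the rest of the strand by following predecessors within the
history. Hence the strands owned by $x$, over all ballots, can be
computed in polynomial time from its history.

\emph{Tables.} A \emph{state} $(\nu,\pi)$ consists of an agenda node
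$\nu$ and the history $\pi$, in some bracket, of the candidate $x$ who
wins at $\nu$. Take any bracket $B$ of the sub-agenda at $\nu$ that is
won by $x$. Together, $\pi$ and $B$ determine the histories of all
candidates under $\nu$, and so the strands they own. These strands use
only arcs of $\pi$ and $B$. Moreover, the owner of a strand through an
arc is the head of that arc or a descendant of the head. So every strand
through an arc of $B$ is owned by a candidate under $\nu$.

Let $\Lambda(\nu,\pi)$ be the set of vectors $\lambda$, indexed by the
arcs of $\pi$, for which we can choose such a $B$, and cuts for all
strands owned under $\nu$, so that
\begin{itemize}
\item each arc of $B$ lies in no more cuts than its slack, and
\item each arc $e$ of $\pi$ lies in exactly $\lambda(e)$ cuts.
\end{itemize}
Strands of one ballot share no arc, so $0\le\lambda(e)\le n$.

If $\nu$ is the leaf $x$, we start with the zero vector and process the
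strands owned by $x$ in turn. For each strand, we replace the current set
by all sums of one of its vectors and the indicator vector of one of the
at most $2^r$ cuts.

Otherwise, let $\nu_1$ be the child of $\nu$ containing $x$ and let
$\nu_2$ be the other child. For each candidate $y$ under $\nu_2$, form
$\pi_y$ by appending $x\to y$ to $\pi$ and retaining at most the last
$2r$ arcs. Both $(\nu_1,\pi)$ and $(\nu_2,\pi_y)$ are states. For all
$\lambda_1\in\Lambda(\nu_1,\pi)$ and $\lambda_2\in\Lambda(\nu_2,\pi_y)$
with
\[
\lambda_2(x\to y)\le s(x,y),
\]
we put into $\Lambda(\nu,\pi)$ the restriction of $\lambda_1+\lambda_2$
to $\pi$, reading missing coordinates as zero. This gives exactly the
required set. Indeed, $B$ consists of a bracket at each child and one arc
$x\to y$. Arcs within either child's bracket lie only in strands owned
under that child, and $x\to y$ lies only in strands owned under $\nu_2$.

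By $(*)$, $x$ is a possible winner iff the table at the root for the
one-vertex history $x$ is non-empty. We evaluate the recursion from these
root states, storing each table. There are $m^{O(r)}$ states, and each
table has at most $(n+1)^{2r}$ vectors. This gives the time bound.
\end{proof}

\begin{theorem}\label{thm:tame}
If $\cL$ is tame, \eo{\cL} is polynomial on unweighted votes.
\end{theorem}
\begin{proof}
Fix $k$ such that $S_k,Z_k\notin\cL$. As $\cL$ is closed under deletion,
its ballots avoid $S_k$, $Z_k$, $\twotwo$, $\threeone$ and $\veeone$. By
Lemma~\ref{lem:short}, we can apply Lemma~\ref{lem:dp} with $r=k^2$ and
count the possible winners.
\end{proof}

A tame language can leave many pairs undetermined and need not consist of
weak orders. For example, an agent may divide the candidates into ranked
blocks of size at most three and give any partial order within each
block.

\subsection{Languages that are not tame}

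We now show that each restriction used by the algorithm is needed. All
gadgets in this subsection have weight 1. By Lemma~\ref{lem:scheme}, it
suffices in each case to prove that solvability of schemes is NP-hard.

Three reductions start from a graph on $N$ vertices, divided into
non-empty groups $G_1,\dots,G_k$, with edges only between groups. A
\emph{transversal} has one vertex from each group. It is NP-hard to
decide whether there is an independent transversal: take a group of
literal occurrences for each clause of a formula, and join complementary
literals in different groups. Complementing the edges between groups
shows that it is also NP-hard to decide whether some transversal is a
clique.

\begin{theorem}\label{thm:22}
If $\twotwo\in\cL$, then \eo{\cL} is coNP-complete on unweighted votes,
even when the agenda is a complete binary tree.
\end{theorem}
\begin{proof}
We reduce from independent transversal. Each vertex $a$ gives two
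candidates $a$ and $\bar a$, who meet in the first round. Within each
group, the first round winners play a balanced cup. The $k$ group winners
then play a balanced cup. The targets are the unbarred candidates.

Set $\kappa(a,\bar a)=0$. For distinct vertices $a$ and $b$, forbid
$\bar b\to a$ if they are in the same group, and forbid $a\to\bar b$
otherwise. In a bracket without forbidden arcs, a group winner is
unbarred iff some vertex of that group wins its first match. The champion
is unbarred iff all group winners are.

For each edge $\{a,b\}$, the gadget is the copy of $\twotwo$ with
$\bar a>b$ and $\bar b>a$. It can keep either of $a\to\bar a$ and
$b\to\bar b$, but not both. So in a solution, the vertices that win their
first match form an independent set meeting every group. Conversely,
given an independent transversal, let exactly these vertices win their
first match, and decide later matches in a direction of infinite
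capacity. Each gadget then has at most one arc that it must keep, so this
solves the scheme.

The agenda $T^+$ has depth $O(\log N)$. It is therefore extended by a
complete binary tree of polynomial size.
\end{proof}

\begin{theorem}\label{thm:31}
If $\threeone\in\cL$ or $\veeone\in\cL$, then \eo{\cL} is coNP-complete
on unweighted votes.
\end{theorem}
\begin{proof}
We reduce from clique transversal. We use the familiar observation that,
when all degrees are equal, a clique touches fewer edges than a
non-clique of the same size. The candidates are the vertices together
with $b$ and $c$. Each group plays a balanced cup. Candidate $b$ plays
the winner of $G_1$, the survivor plays the winner of $G_2$, and so on.
The last survivor plays $c$, who is the only target. For every vertex
$a$, forbid $c\to a$ and set $\kappa(b,a)=0$. Set
\[
\kappa(c,b)=kN-\binom{k}{2}.
\]
For each edge $\{a,a'\}$, take a copy of $\threeone$ or $\veeone$,
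whichever is available, in which $a$ and $a'$ are above $c$ and $b$ is
incomparable with all three. For each vertex $a$, also take $N-\deg(a)$
copies of $\twoone$ on $a,b,c$ with $a>c$. Each vertex is now mentioned
by exactly $N$ gadgets.

A bracket with champion $c$ and no forbidden arc contains $c\to b$, and
contains $b\to a$ for each $a$ in the transversal $X$ of group winners.
These are its only arcs of finite capacity, and every transversal arises
from such a bracket. A gadget that mentions some $a\in X$ must keep
$b\to a$. Since $a>c$, it drops $c\to b$. By putting $b$ above the other
candidates it mentions, it drops no other arc of finite capacity. A
gadget that mentions no member of $X$ can put $b$ last and drop none of
these arcs.

If $X$ spans $e(X)$ edges, exactly $kN-e(X)$ gadgets mention a member of
$X$. So the bracket is feasible iff $e(X)\ge\binom k2$, that is, iff $X$
is a clique.
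\end{proof}

The next reduction is modelled on the problem of finding a path that
avoids forbidden pairs of vertices \cite{gmo}.

\begin{theorem}\label{thm:single}
If $\cL$ includes every $S_k$, then \eo{\cL} is coNP-complete on
unweighted votes.
\end{theorem}
\begin{proof}
We reduce from independent transversal. By inserting groups that consist
of one isolated vertex, we may assume that there are at least three
groups and that no edge joins consecutive groups. The candidates are the
vertices. Each group plays a cup. The winner of $G_1$ plays the winner of
$G_2$, the survivor plays the winner of $G_3$, and so on. The targets are
the members of the last group $G_k$. Arcs from $G_{i+1}$ to $G_i$ have
capacity 0, and arcs from $G_j$ to $G_i$ with $j\ge i+2$ are forbidden.
For each edge $\{a,a'\}$ with $a$ in the earlier group, take the ballot
on all $N$ vertices whose only comparison is $a>a'$.

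Consider a bracket with a target as champion and no forbidden arc.
Working back from the final, we see that its group winners form a path
$x_k\to\dots\to x_1$. The arcs of this path are its only arcs of finite
capacity, and every transversal arises in this way. These arcs are open
in every gadget. So the bracket is feasible iff every gadget has a
completion with $x_k>\dots>x_1$. The gadget for $\{a,a'\}$ has one iff
$a$ and $a'$ are not both on the path. Hence the scheme is solvable iff
there is an independent transversal.
\end{proof}

It follows that one pairwise question per agent is enough to make coarse
elicitation intractable.

\begin{corollary}
For the cup rule on unweighted votes, \fine\ is coNP-complete even if
each agent has revealed a whole vote, a single comparison, or nothing.
\end{corollary}
\begin{proof}
Use the scheme of Theorem~\ref{thm:single} with $T^*=T^+$, and make two
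changes in the proof of Lemma~\ref{lem:scheme}. Leave $d$ incomparable
with everyone in the gadgets, and replace the switches by $2g+1$ empty
ballots. Arcs involving $d$ are forbidden or have infinite capacity, so
feasibility is unaffected. We still have $U(x,y)\ge2g+1$ for every pair.
An empty ballot can keep all arcs of a bracket, since brackets are
acyclic. The rest of the proof is unchanged.
\end{proof}

The last obstruction is the zigzag. Each of its conflicts has only two
arcs, but a long strand carries a choice made at the bottom of the agenda
up through many rounds.

\begin{theorem}\label{thm:zigzag}
If $\cL$ includes every $Z_k$, then \eo{\cL} is coNP-complete on
unweighted votes.
\end{theorem}
\begin{proof}
We reduce from satisfiability, with $N$ variables and non-empty clauses
$F_1,\dots,F_q$. The candidates are the $2N$ literals and
$y_0,\dots,y_{2q+1}$. Each literal first plays its negation. Starting
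with $y_0$, the current survivor plays the $N$ winners of these matches
in turn, and then $y_1,\dots,y_{2q+1}$ in turn. The only target is
$y_{2q+1}$. For $j\ge1$, forbid all arcs from $y_j$ to a literal or to a
candidate $y_i$ with $i\le j-2$. Write $e_j$ for the arc
$y_j\to y_{j-1}$.

The brackets with champion $y_{2q+1}$ and no forbidden arc correspond to
truth assignments. In such a bracket each true literal beats its
negation, $y_0$ beats each true literal, and the remaining arcs are
$e_1,\dots,e_{2q+1}$.

For a literal $a$ and $0\le t\le q$, an \emph{$a$-gadget of reach $t$} is
the zigzag on the sequence
\[
a,\ y_0,\ y_1,\ \dots,\ y_{2t+1}.
\]
The arcs $y_0\to a,e_1,\dots,e_{2t+1}$ are open in it. No completion
keeps two consecutive arcs of this list. Any set without two consecutive
arcs is exactly the set kept by some completion, obtained by swapping the
corresponding neighbours in the sequence.

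For each literal $a$ and each $j\in\{1,\dots,q\}$, take one $a$-gadget,
of reach $j$ if $a\in F_j$ and of reach $j-1$ otherwise. Let $L_i$ be the
set of gadgets of reach at least $i$. For $1\le i\le q$, the number of
$a$-gadgets in $L_i$ is $q-i+1$ if $a\in F_i$ and $q-i$ otherwise. Put
\[
\rho_0=Nq,\qquad \rho_i=N(q-i)+1\quad(1\le i\le q).
\]
This sequence is non-increasing, and $|L_i|\ge\rho_i$. Given an
assignment, call the gadgets of true literals \emph{active}. There are
$\rho_0$ active gadgets, and
\begin{equation}\label{eq:clause}
F_i\text{ is satisfied}\iff L_i\text{ has at least $\rho_i$ active
gadgets.}
\end{equation}
Set $\kappa(y_0,a)=0$ for each literal $a$, and
\[
\kappa(e_{2i+1})=\rho_i\quad(0\le i\le q),\qquad
\kappa(e_{2i})=|L_i|-\rho_i\quad(1\le i\le q).
\]
Note that $e_{2i+1}$, and $e_{2i}$ for $i\ge1$, are open exactly in the
gadgets of $L_i$.

Suppose that the bracket of an assignment is feasible. Let
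$O_i\subseteq L_i$ be the gadgets that drop $e_{2i+1}$, so that
$|O_i|\le\rho_i$. Each active gadget keeps its arc $y_0\to a$ and
therefore drops $e_1$. Hence $O_0$ is exactly the set of active gadgets.
For $i\ge1$, let $K_i\subseteq L_i$ be the gadgets that keep $e_{2i}$, so
that $|K_i|\ge\rho_i$. They drop both neighbouring arcs, so
$K_i\subseteq O_{i-1}\cap O_i$. Comparing sizes gives
$O_i=K_i\subseteq O_{i-1}$ and $|O_i|=\rho_i$. By induction, $O_i$
consists of $\rho_i$ active gadgets in $L_i$. By (\ref{eq:clause}), the
assignment satisfies every clause.

Conversely, take a satisfying assignment. Sort the active gadgets by
non-increasing reach, and let $O_i$ be the first $\rho_i$ of them. Then
$O_0\supseteq O_1\supseteq\dots\supseteq O_q$, and $O_i\subseteq L_i$ by
(\ref{eq:clause}). Let a gadget keep its arc $y_0\to a$ iff it is in
$O_0$, keep $e_{2i}$ iff it is in $O_i$, and keep $e_{2i+1}$ iff it is in
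$L_i\setminus O_i$. As the sets $O_i$ are nested, no gadget keeps two
consecutive arcs, so these completions exist. Exactly $\rho_i$ gadgets
drop $e_{2i+1}$, exactly $|L_i|-\rho_i$ drop $e_{2i}$, and none drops an
arc from $y_0$ to a true literal. The bracket is feasible.
\end{proof}

The last two obstructions depend on deep agendas. On an agenda of depth
$h$, every strand has at most $h$ arcs. For unweighted ballots that avoid
$\twotwo$, $\threeone$ and $\veeone$, Lemma~\ref{lem:dp} therefore gives
time $(nm)^{O(\log m)}$ on balanced agendas.

\section{Weighted votes}

With weights, the tractable languages are those in which conflicts cannot
occur. For these we can use the recursion of Conitzer and Sandholm for
manipulating a cup \cite{csmanip}, which has also been applied to
incomplete majority graphs \cite{lang}.

\begin{theorem}\label{thm:weak}
If $\twoone\notin\cL$, then \eo{\cL} is polynomial on weighted votes with
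any number of candidates.
\end{theorem}
\begin{proof}
The ballots avoid $\twoone$ and hence $\twotwo$. They have no conflicts,
since the ends of a conflict and any interior vertex form $\twoone$. By
Lemma~\ref{lem:conflict}, every agent can keep all open arcs of any
bracket. So a bracket is realisable iff all its arcs have non-negative
slack. We find the champions of such brackets from the leaves upwards. A
candidate $x$ can win at an internal node iff it can win at one child and
$s(x,y)\ge0$ for some $y$ that can win at the other.
\end{proof}

Thus asking for next best candidates, or for grades, keeps the
termination test polynomial. For every other language, we can say which
fixed agendas are hard. The hardness argument below is Walsh's reduction
from number partitioning \cite{walsh}, adapted so that it needs only
$\twoone$. The polynomial case includes the balanced cup with 4
candidates, which that paper left open.

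\begin{theorem}\label{thm:depth}
Let $\twoone\in\cL$ and fix an agenda. On weighted votes, \eo{\cL} is
coNP-complete if the agenda has depth at least 3, and polynomial
otherwise.
\end{theorem}
\begin{proof}
Take positive integers $w_i$ with sum $2K$. In the scheme, $a$ plays $b$
and the winner plays the target $c$. Forbid $c\to a$, and set
$\kappa(c,b)=\kappa(b,a)=K$. For each $i$, take a copy of $\twoone$ with
$a>c$ and weight $w_i$. The only bracket that can solve the scheme is
$c\to b\to a$. Each gadget drops at least one of these arcs, and can drop
either one alone. So the scheme is solvable iff the integers can be split
into two parts of sum $K$. Every agenda of depth at least 3 extends $T^+$
after renaming: retain a leaf of depth at least 3 and one leaf from each
of three subtrees that branch off its path to the root. Now apply
Lemma~\ref{lem:scheme}.

If the depth is at most 2, each side of the final has at most two
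candidates. Call two candidates on the same side \emph{partners}. Let $x$
be the winner of an arbitrary completion. In any completion, $x$ fails to
win iff its partner beats it, or some $y$ on the other side beats both
$x$ and the partner of $y$, if there is one. Each of these at most three
events asks that one candidate $y$ beat a given set of others. The event
can occur iff $s(y,z)\ge0$ for each $z$ in the set, because every ballot
has a completion that puts $y$ above all candidates incomparable with it.
Elicitation is over iff none of the events can occur.
\end{proof}

\section{Nearly complete votes}

Late in elicitation, each agent may have only a few pairs left to
compare. Theorem~\ref{thm:main} tells us how many we can afford.

\begin{corollary}\label{cor:pairs}
On weighted votes, \eo{\cU_t} is polynomial for $t\le1$ and coNP-complete
for $t\ge2$. On unweighted votes, it is polynomial for $t\le2$ and
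coNP-complete for $t\ge3$.
\end{corollary}
\begin{proof}
The order $\twoone$ has two undetermined pairs. The orders $\threeone$
and $Z_4$ have three, $\twotwo$ and $\veeone$ have four, and $S_4$ has
five. So $\twoone\in\cU_t$ iff $t\ge2$, and $\cU_t$ is tame iff $t\le2$.
\end{proof}

Four pairs give hardness on the two most common shapes of agenda.

\begin{theorem}\label{thm:four}
On unweighted votes, \eo{\cU_4} is coNP-complete on balanced agendas, and
also on linear agendas.
\end{theorem}
\begin{proof}
The balanced case follows from Theorem~\ref{thm:22}. For the linear case,
we reduce from exact cover by 3-sets \cite{gj}, with $3q$ elements.
Starting with $b$, the current survivor plays each element in turn and
then the target $c$. For each element $a$, contained in $\deg(a)$
triples, forbid $c\to a$ and set $\kappa(b,a)=\deg(a)-1$. Set
$\kappa(c,b)=q$. The gadget for a triple $\{a,a',a''\}$ has the chain
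$a>a'>a''>c$, with $b$ incomparable with these four candidates.

For $c$ to win, $b$ must beat every element $a$, so some gadget
mentioning $a$ must keep $b\to a$. That gadget drops $c\to b$. At most
$q$ gadgets do so, and their triples cover all elements. Conversely,
given a cover by $q$ triples, put $b$ above the chain in their gadgets
and below it in all others. This respects the capacities. Since $T^+$ is
linear, Lemma~\ref{lem:scheme} completes the proof.
\end{proof}

For unweighted votes on balanced agendas, only $t=3$ remains. The
Exponential Time Hypothesis (ETH) implies that 3-colourability of graphs
with $M$ vertices cannot be decided in time $2^{o(M)}$ \cite{ipz}. Under
this hypothesis, the remaining case is neither polynomial nor coNP-hard.

\begin{theorem}\label{thm:three}
On unweighted votes and balanced agendas, \eo{\cU_3} can be decided in
time $(nm)^{O(\log m)}$. Unless ETH fails, it cannot be decided in time
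$(nm)^{o(\log m)}$.
\end{theorem}
\begin{proof}
Let $h=O(\log m)$ be the depth of the agenda. Ballots in $\cU_3$ avoid
$\twotwo$ and $\veeone$. If such a ballot contains $\threeone$, all its
undetermined pairs involve one candidate, its \emph{centre}, and it has
four completions. All other ballots satisfy the hypotheses of
Lemma~\ref{lem:dp} with $r=3$.

We run the algorithm of that lemma on the ballots without a centre, using
the slacks of the whole election, and extend it as follows. A state with
winner $x$ also lists all candidates that $x$ eliminates in the whole
bracket. There are at most $h$ of them, one from each sub-agenda whose
winner loses to $x$. We try all such lists when $x$ first appears in the
recursion, either as champion or as the loser of a match. The vectors for
this state have an additional coordinate for each listed arc leaving $x$.

At the leaf $x$, we also process each ballot with centre $x$, trying its
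four completions and adding the indicator vector of the arcs dropped. Any
such arc enters or leaves $x$, so it has a coordinate. At an internal
node, the list determines the opponent $y$, and the test becomes
\[
\lambda_1(x\to y)+\lambda_2(x\to y)\le s(x,y).
\]
The first term counts the drops by ballots with centre $x$. The second
counts the cuts and the drops by ballots with centre $y$. No ballot with
another centre can drop this arc. We add the vectors on the history of
$x$ as before, copy the coordinates of arcs leaving $x$ from $\lambda_1$,
and discard those of arcs leaving $y$, which have already been tested.
Thus every arc is tested once against its full count. There are
$m^{O(h)}$ states with $(n+1)^{O(h)}$ vectors each, which gives the upper
bound.

For the lower bound, take a graph with $M$ vertices and let
$k=\lceil\sqrt M\,\rceil$. Split the vertices into $k$ parts of size at
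most $k$, and let $G_i$ be the set of proper 3-colourings of the $i$th
part. We may assume that each $G_i$ is non-empty. Join colourings of
different parts if their union is proper. Some transversal is a clique
iff the original graph is 3-colourable.

Apply the reduction of Theorem~\ref{thm:31} with $\threeone$. As
$|G_i|\le3^k$, the agenda $T^+$ has depth $\Theta(k)$, and we extend it
to a complete binary tree of the same depth. The resulting instance of
\eo{\cU_3} has $m=2^{\Theta(k)}$ and $n=2^{O(k)}$, and is built in time
$2^{O(k)}$. An algorithm running in time $(nm)^{o(\log m)}$ would
therefore decide 3-colourability in time $2^{o(k^2)}=2^{o(M)}$.
\end{proof}

\section{Related work}

Conitzer and Sandholm raised the question of when vote elicitation can
stop, and showed that it is hard for STV \cite{cselicit}. Konczak and
Lang introduced possible and necessary winners \cite{kl}. Elicitation is
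over exactly when there is a necessary winner. Our results also apply to
deciding whether a given candidate is the necessary winner, since the
candidate $d$ of Lemma~\ref{lem:scheme} is always a possible winner.

Walsh separated coarse from fine elicitation for the cup rule
\cite{walsh}. Theorems~\ref{thm:weak} and~\ref{thm:depth} contain his
theorem. Lang \emph{et al.}\ studied possible and necessary winners of
voting trees with weighted votes in more detail \cite{lang}. Pini
\emph{et al.}\ showed that reasoning from the incomplete majority graph
alone can give the wrong winners \cite{pini}. For interval orders,
Lemma~\ref{lem:conflict} identifies conflicts as the only cause of this
difference.

Xia and Conitzer proved that the necessary winner problem is
coNP-complete for unweighted votes on a class of voting trees that
includes the balanced ones, with a constant number of undetermined pairs
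per ballot \cite{xc}. Like their reductions, ours combine a few kinds of
partial ballot with total orders that set the margins. Bredereck
\emph{et al.}\ proved coNP-completeness for the amendment procedure,
which is the cup rule on linear agendas \cite{bcnw}. Yang records that
this holds with at most eight undetermined pairs per ballot \cite{yang}.
Theorem~\ref{thm:four} lowers this number to four, and
Corollary~\ref{cor:pairs} and Theorem~\ref{thm:three} determine what
happens below four on general and on balanced agendas.

Dey and Misra found exact thresholds on the number of undetermined pairs
for the possible winner problem under many scoring rules, and under
Copeland, maximin and Bucklin \cite{dm}. Restrictions on the form of the
ballots have been studied for scoring rules by Kenig, who considered weak
orders \cite{kenig}, and by Chakraborty and Kolaitis, who considered
partial chains \cite{ck}. Our question follows these lines of work. We
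are not aware of an earlier classification of ballot languages for the
cup rule.

\section{Conclusions}

We have classified the complexity of terminating elicitation for the cup
rule over all classes of ballots closed under renaming, deletion and
adding a top candidate. Unless $\mathrm{P}=\mathrm{NP}$, the problem is
polynomial on weighted votes exactly for classes of weak orders, and on
unweighted votes exactly for the tame classes. The form of the missing
information therefore matters more than its amount. Weak orders are easy
however much they leave out, while three undetermined pairs per ballot
can be hard even without weights.

Two questions remain. We have not classified all ballot languages for
unweighted votes when the agenda must be balanced, or must be linear. In
particular, our results do not cover three undetermined pairs on linear
agendas. It would also be useful to know whether the exponent in
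Theorem~\ref{thm:tame} must grow with the language.

\end{document}
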